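# The Exact Capacity of Jointly-Private Computation for Large Databases, When $D$ Divides $M$ or $M$ Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server stores $K$ independent messages. A user who has side information about $M$ of them wants a linear combination of $D$ others, and the server must learn nothing about which $D$-subset is involved. Heidarzadeh and Sprintson showed that, with uncoded side information and a large enough field, it suffices to download $k^*=\lceil (K-M-D)/(\lfloor M/D\rfloor+1)\rceil+1$ messages' worth of data. They asked whether this is optimal, and conjectured that coded and uncoded side information give the same capacity.

We prove that no protocol, linear or non-linear, downloads less than $k^*$, provided that $K\ge (M+D)^{75D}$ and that $M$ is either a multiple of $D$ or large in terms of $D$. Over fields of size greater than $K$, this determines the capacity exactly for every $D$, all but finitely many $M$, and all such $K$. Some condition on $M$ is necessary: for certain small $M$, over any fixed field, one can save order $\log K$ downloads. We also disprove the conjecture. For an infinite family of parameters, coded side information costs at least $k^*+\frac12$.

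## I. Introduction

Private computation, introduced by Sun and Jafar [3], asks for a linear combination of remotely stored messages while hiding the demand from the servers. Heidarzadeh and Sprintson [1], [2] studied a single-server version in which only the support of the demand is hidden. The user knows either $M$ messages (*uncoded side information*) or one linear combination of them (*coded side information*). When the support must be hidden as a set, these settings are called *Jointly-Private Computation with Side Information* (JPC-SI) and *with Coded Side Information* (JPC-CSI).

The Partition-and-Code with Interference Alignment (PC-IA) protocol of [2] achieves the download cost $k^*$ for JPC-SI. In [1] it was adapted to JPC-CSI under a divisibility condition. Matching converses have been published for $D=1$ [4], [5] and for $M=0$ [6], and [1] reports tightness for a few small parameters. For general parameters, the individual-privacy converse of [1] gives the lower bound $\lceil K/(M+D)\rceil$, which for large $K$ falls short of $k^*$ by a factor of about $D$ or more.

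Three questions are left open in [1]: whether PC-IA is optimal (Remark 5 there), whether the two capacities coincide (conjectured in Remark 6), and what the minimum dimension of the associated linear codes is.

### A. Main Contributions

Our main result is an exact converse for JPC-SI, including the additive constant and the ceiling. It holds for arbitrary protocols when $K\ge(M+D)^{75D}$ and either $D\mid M$ or $M\ge M_0(D)$. We also give a protocol that beats PC-IA for some of the excluded values of $M$. For JPC-CSI, in the range of the converse and over large fields, we show that the capacity equals that of JPC-SI for some residues of $K$ and is strictly smaller for others.

As in [4], the converse starts from the acyclic-subgraph bound of index coding [8]. The new difficulty is that each message has many decoding relations, and these must be combined without losing a single download. We borrow several standard ideas:

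- the random-order proof of the Caro–Wei bound (see [9] for digraphs);
- Fajtlowicz's counting of privately covered vertices [10];
- random sampling of decoding sets, as in Katz and Trevisan [11];
- Rosenfeld's counting method, as applied to transversals by Wanless and Wood [14].

## II. Problem Formulation

We use the model of [1]. Let $q$ be a prime, $D\ge2$, $K\ge M+D$, and $\mathcal K=\{1,\dots,K\}$. The messages $X_1,\dots,X_K$ are independent and uniform over $\mathbb F_{q^\ell}$. Entropy is measured in units of one message.

The pair $(W,S)$ is uniform over disjoint subsets of $\mathcal K$ of sizes $D$ and $M$. The coefficients $V=(v_i)_{i\in W}$ and $U=(u_i)_{i\in S}$ are independent uniform nonzero elements of $\mathbb F_q$. The user wants $Z=\sum_{i\in W}v_iX_i$. The user knows $X_S$ in the JPC-SI setting, and $Y=\sum_{i\in S}u_iX_i$ in the JPC-CSI setting.

The query $\mathbf Q$ is a random function of $(W,V,S,U)$, independent of the messages. The answer $\mathbf A$ is a function of $\mathbf Q$ and the messages. A protocol must satisfy two conditions.

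- *Joint privacy:* $\mathbf Q$ is independent of $W$.
- *Recoverability:* $Z$ is determined by $\mathbf A$, $\mathbf Q$, $(W,V,S,U)$ and the side information.

The *download cost* is $H(\mathbf A)$, and the *capacity* is the supremum of $1/H(\mathbf A)$ over all protocols. Throughout,
$$N=M+D,\qquad s=\lfloor M/D\rfloor+1,\qquad r=M\bmod D .$$
Thus $N=sD+r\le 2sD$, and
$$k^*=\Big\lceil\frac{K-N}{s}\Big\rceil+1=\Big\lceil\frac{K-r}{s}\Big\rceil-D+1 .$$
We write $T+x$ for $T\cup\{x\}$, and $T-x$ for $T\setminus\{x\}$.

## III. Main Results

Privacy enters the converses only through the following version of [1, Lemma 2].

**Lemma 1.** *Fix a query $Q$ of positive probability. For every $D$-set $W$ there is a choice of $(V,S,U)$ for which $Z$ is a function of the answer to $Q$ and the side information.*

*Proof.* By privacy, $W$ has positive probability given $Q$, and hence so does some $(W,V,S,U)$. Conditioning on these values leaves the messages uniform, so recoverability gives the claim. ∎

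### A. JPC-SI

**Theorem 1.** *For every $D\ge2$ there is $M_0(D)$ with the following property. Suppose that $D\mid M$ or $M\ge M_0(D)$, and that $K\ge N^{75D}$. Then, for all $q$ and $\ell$, every JPC-SI protocol has download cost at least $k^*$. If $q>K$, the capacity is exactly*
$$\Big(\Big\lceil\frac{K-M-D}{\lfloor M/D\rfloor+1}\Big\rceil+1\Big)^{-1}.$$

**Theorem 2.** *If $r\ge s$, then for every $q$ there is a JPC-SI protocol with download cost $\lceil K/s\rceil-\lfloor\log_q(K/N)\rfloor$.*

**Remark 1.** For fixed $q,M,D$ and large $K$, the cost in Theorem 2 is below $k^*$. Taking $M=D^2-D-1$ shows that $M_0(D)\ge D^2-D$. Our proof gives a much larger value. For each $D$, the finitely many $M<M_0(D)$ with $0<r<s$ remain open, as does the case of small $K$.

**Remark 2.** Consider $q$-ary linear codes of length $K$ in which every $D$ coordinates lie in the support of a codeword of weight at most $M+D$. For $D=1$ these are the duals of locally recoverable codes [7]. Their minimum dimension was posed as an open problem in [1]. Under the hypotheses of Theorem 1, with $q>K$, it is $k^*$ (see Section IV-D).

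### B. JPC-CSI

Let $e=(K-N)\bmod s$.

**Theorem 3.** *If $e\le s/D$ and $q>K$, there is a JPC-CSI protocol with download cost $k^*$. If the hypotheses of Theorem 1 also hold, the capacity is $1/k^*$.*

**Theorem 4.** *Suppose that $D\mid M$, $K\ge N^{75D}$, and $e>\max\{s/2,D\}$. Then, for all $q$ and $\ell$, every JPC-CSI protocol has download cost at least $k^*+\frac12$.*

**Remark 3.** The achievability in Theorem 3 for $e=0$ is due to [1]. The cost $k^*$ is always achievable for JPC-SI when $q>K$, so Theorem 4 disproves the conjecture of [1], for both linear and non-linear protocols.

## IV. Proofs of Theorems 1–4

Since $H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)$, it suffices to prove each converse for a fixed query $Q$. For every $D$-set $W$, fix $S$ as in Lemma 1 and put $E_W=W\cup S$, so that $|E_W|=N$.

- A *rule for $x$* is a set $E_W$ with $x\in W$. The answer and $X_{E_W-x}$ determine $X_x$.
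- The *kernel* $\kappa(x)$ is the intersection of all rules for $x$.
- Distinct $x,y$ are *adjacent* if $x\in\kappa(y)$ and $y\in\kappa(x)$. A *clique* is a set of pairwise adjacent elements. Every rule for an element of a clique contains that clique.
- A set is *free* if it can be ordered so that each element has a rule containing no later element. A non-adjacent pair is free.

Let $\alpha$ be the largest size of a free set.

**Lemma 2.** $H(\mathbf A\mid \mathbf Q=Q)\ge\alpha$.

*Proof.* If $R$ is free, the answer and $X_{\mathcal K\setminus R}$ determine the messages in $R$ one at a time. Hence $K\le H(\mathbf A\mid\mathbf Q=Q)+K-|R|$. ∎

As $\alpha$ is an integer, the converse in Theorem 1 follows from
$$\alpha\ge \frac{K-r}{s}-D+1. \tag{1}$$
In proving (1), we may assume $\alpha<K/s$.

### A. Converse When $D$ Divides $M$

The next lemma holds for every $r$.

**Lemma 3.** *Let $K\ge N^{75D}$ and $\alpha<K/s$. For every set $F$ with $|F|\le N$, some $x\notin F$ satisfies $|\kappa(x)\setminus F|\ge s-8D^3r$.*

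*Proof.* Suppose that $|\kappa(x)\setminus F|\le\omega:=s-1-8D^3r$ for all $x\notin F$. Then $\omega\ge1$. Put $g=N-D\omega=r+D+8D^4r\le N$. In this proof, $W$ ranges over the $D$-subsets of $\mathcal K\setminus F$.

Call $y\in E_W$ *spare* for $W$ if it lies in no $\kappa(x)$ with $x\in W$. For such $y$, choose for each $x\in W$ a rule that misses $y$, and let $E_{W,y}$ be the union of these $D$ rules. Let $\Gamma_W$ be the union of $E_W$ and all the $E_{W,y}$, so that $|\Gamma_W|\le N^3$. Let $G$ consist of $F$ and all elements that lie in $\Gamma_W$ for at least a $K^{-1/2}$ fraction of the sets $W$. Then $|G|\le N+N^3\sqrt K$.

Give each element outside $G$ an independent uniform time in $[0,1]$, and let $R_p$ be the set of elements with time less than $p$. Call $x$ *alive at $p$* if some rule for $x$ is disjoint from $R_p$. The elements that are alive at their own times form a free set, in order of decreasing time. Since every rule for $x$ contains $x$,
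$$\alpha\ge\int_0^1\frac{\mathbb E\,|\{x\notin G: x\text{ is alive at }p\}|}{1-p}\,dp. \tag{2}$$

Fix $p$. Say that $W$ *survives* if $R_p\cap E_W=\emptyset$, or if $R_p\cap E_W=\{y\}$ with $y$ spare and $R_p\cap E_{W,y}=\emptyset$. All elements of a surviving set are alive. If $j=|E_W\setminus G|$, at least $j-N+g$ elements of $E_W\setminus G$ are spare. Using $(1-p)^j\ge(1-p)^N(1+(N-j)p)$, we get
$$\Pr(W\text{ survives})\ge(1-p)^j+(j-N+g)\,p(1-p)^{N+DN}\ge(1-p)^N\big(1+gp(1-p)^{DN}\big).$$

Let $\Phi$ be the fraction of sets that survive. We have $gp(1-p)^{DN}\le1$, and $(1+z)^{1/D}\ge1+z/(2D)$ for $z\in[0,1]$. Therefore
$$(\mathbb E\Phi)^{1/D}\ge\psi(p):=(1-p)^{N/D}\Big(1+\frac g{2D}\,p(1-p)^{DN}\Big).$$

The survival events of $W$ and $W'$ are independent when $\Gamma_W\cap\Gamma_{W'}\subseteq G$. Hence $\operatorname{Var}\Phi\le N^3K^{-1/2}\le N^{-36D}$, and
$$\mathbb E\,\Phi^{1/D}\ge(\mathbb E\Phi)^{1/D}-\mathbb E|\Phi-\mathbb E\Phi|^{1/D}\ge\psi(p)-N^{-18}.$$

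At least $(K-N)\Phi^{1/D}$ elements are alive, so the numerator in (2) is at least $K(\psi(p)-3N^{-18})$. Integrate over $[0,1-N^{-9}]$, noting that $\psi(p)/(1-p)\le2$. With $w=DN+N/D$, we have $w(w+1)\le2D^2N^2$, and so
$$\frac\alpha K\ge\frac DN+\frac{g}{2Dw(w+1)}-\frac5{N^9}\ge\frac DN+\frac{2Dr}{N^2}+\frac1{4D^2N^2}-\frac5{N^9}\ge\frac DN+\frac r{sN}=\frac1s .$$
This contradicts $\alpha<K/s$. ∎

Suppose that $s>8D^3r$. Start with any family of at most $D-1$ disjoint cliques of size $s$, and pick one element from each. Apply Lemma 3 repeatedly, each time adding $s-8D^3r$ new elements of a kernel $\kappa(x)$, including $x$, and picking $x$. Stop when $D-1$ elements have been picked. This gives a set $F$ containing the initial cliques, and a $(D-1)$-set $T\subseteq F$, such that
$$(D-1)(s-8D^3r)\le|F|\le(D-1)s,\qquad F\subseteq E_{T+x}\ \text{ for all }x\notin F. \tag{3}$$

If $r=0$, then $|E_{T+x}\setminus F|=s$ for all $x\notin F$. Repeatedly choose an $x$ outside $F$ and outside the rules already chosen, and give it the rule $E_{T+x}$. This *greedy procedure* produces a free set of size at least $(K-|F|)/s=K/s-D+1$. This proves (1) when $D\mid M$.

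### B. Converse for Large $M$

When $r>0$, the greedy procedure can lose $r$ elements at every step. We instead set aside as many disjoint cliques of size $s$ as possible, and look for $D$ disjoint large free sets in the remainder. Because $r<D$, one of these can be combined with representatives of all but $D-1$ of the cliques.

In this subsection, all constants and $O(\cdot)$ terms depend only on $D$, and $s$ is sufficiently large in terms of them. Put
$$\epsilon=\frac1{20D},\qquad\gamma=\frac1{1000D^2},\qquad\eta=\frac{\gamma}{300D^2},\qquad c_0=9D^5 .$$

#### 1) Tools

The first lemma is a directed version of a result in [14]. Acyclic transversals were studied in [13].

**Lemma 4.** *Let $I_1,\dots,I_n$ be disjoint sets of size $a$. Suppose that each $x\in I_v$ has a set $O_x$ of at most $a/4$ elements outside $I_v$. Call a transversal acyclic if it can be ordered so that $O_x$ contains no element after $x$. Then acyclic transversals exist, and a uniformly random one contains any given element with probability at most $2/a$.*

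*Proof.* Let $f(\mathcal I)$ count the acyclic transversals of a subfamily $\mathcal I$, with $f(\emptyset)=1$. We show by induction that $f(\mathcal I)\ge\frac a2f(\mathcal I-v)$ for all $v\in\mathcal I$. This implies the probability bound for $\mathcal I$. For $x\in I_v$, the bound for $\mathcal I-v$ shows that at least half of its acyclic transversals miss $O_x$. Each of these extends by placing $x$ first. ∎

Given sets $\Lambda_1,\dots,\Lambda_n$, the *private part* of $\Lambda_i$ consists of its elements that lie in no other $\Lambda_j$. A *unit* is either a singleton outside all the $\Lambda_i$, or a non-adjacent pair inside one private part.

Choose a maximal family of disjoint pair units, and let $\pi$ be its size. What remains of each private part is a clique. If the cliques in the $i$th private part have size at most $\omega_i$, counting incidences gives
$$2\,\Big|\bigcup_i\Lambda_i\Big|\le\sum_i(|\Lambda_i|+\omega_i)+2\pi. \tag{4}$$

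**Lemma 5.** *Let $R$ be free, and let $\mathcal U$ be a family of disjoint units for rules that witness this. For every integer $0\le m\le\lceil|\mathcal U|/(3N)\rceil$, there is a free set of size $|R|+m$ contained in the union of $R$ and $m$ of the units.*

*Proof.* Pick $m$ units one at a time. Each is free, as witnessed by at most two rules. After picking a unit, discard all units that meet these rules. If it is a pair, also discard all units in the same private part. Each step removes at most $3N$ units.

For each picked pair, delete from $R$ the element whose rule contains it. Then append the picked units in order. The result is free and has size $|R|+m$. ∎

**Lemma 6.** *Let $\mathcal V$ be a finite set, and let $j\ge1$.*

*(a) For each $c\in\{1,\dots,j\}$, let $\mathcal I\to_c v$ be a relation between $(j-1)$-subsets of $\mathcal V$ and elements outside them. Suppose that for all distinct $v_1,\dots,v_j$ there is $c$ with $\{v_i:i\ne c\}\to_cv_c$. Then, for some $c$ and some ordering of $\mathcal V$, every $v$ after the first $j-1$ has a set $\mathcal I$ of predecessors with $\mathcal I\to_cv$.*

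*(b) Let $|\mathcal V|\ge j$, and let $\rho<j$ and $d_v$ ($v\in\mathcal V$) be integers. Suppose that each $j$-subset $\mathcal I$ has a set $C_{\mathcal I}$ with $|C_{\mathcal I}|\le\rho+\sum_{v\in\mathcal I}d_v$. Call $y$ avoidable if, in some ordering of $\mathcal V$, every $v$ after the first $j-1$ is the last member of some $\mathcal I$ with $y\notin C_{\mathcal I}$. Then at most $\rho+\sum_{v\in\mathcal V}d_v$ elements are unavoidable.*

*Proof.* Both parts are by induction on $|\mathcal V|$.

(a) The cases $j=1$ and $|\mathcal V|<j$ are immediate. Otherwise fix $v$, and take $c$ and an ordering that work for $\mathcal V-v$. If $\mathcal I\to_cv$ for some $\mathcal I$, place $v$ last. If not, use the hypothesis with $v_c=v$. It shows that the $j-1$ relations $\mathcal I'+v\to_{c'}v'$, for $c'\ne c$, satisfy the hypothesis on $\mathcal V-v$. Apply induction and place $v$ first.

(b) If $j=1$, then $\rho\le0$, and the union of the sets $C_{\mathcal I}$ obeys the bound. The case $|\mathcal V|=j$ is also immediate. Otherwise fix $v$, and let $C=\bigcap_{\mathcal I\ni v}C_{\mathcal I}$.

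If $|C|\le d_v$, place $v$ last. Every $y\notin C$ that is avoidable for $\mathcal V-v$ remains avoidable, which gives the bound.

If $|C|>d_v$, apply induction on $\mathcal V-v$ to the sets $C_{\mathcal I'+v}\setminus C$, with parameters $j-1$ and $\rho'=\rho+d_v-|C|<j-1$. Placing $v$ first leaves at most $|C|+\rho'+\sum_{v'\ne v}d_{v'}$ unavoidable elements, as required. ∎

#### 2) Sets without cliques of size $s$

Call $J\subseteq\mathcal K$ *tame* if it contains no clique of size $s$, and each $x\in J$ has a rule whose intersection $L_x$ with $J$ has size at most $s+c_0$. Whether a subset of $J$ is free depends only on the intersections of the rules with $J$.

Given a tame set $J$, repeatedly remove a largest clique, as long as it has at least $(1-\epsilon)s$ elements. Call these cliques the *blocks* $B_1,\dots,B_n$, and call the remainder $J_1$. Put
$$d_v=s-|B_v|\in[1,\epsilon s],\qquad b=|J_1|,\qquad \sigma=|J|-sn=b-\sum_vd_v .$$
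For $x\in B_v$, write $B(x)=B_v$ and $d(x)=d_v$. By construction, $B_v$ is a largest clique in $B_v\cup J_1$.

**Lemma 7.** *Every $J'\subseteq J_1$ contains a free set of size at least $(1+\gamma)|J'|/s$.*

*Proof.* Greedily cover $J'$ by sets $L_x\cap J'$, always choosing an uncovered $x$. This gives a free set of size $k\ge|J'|/(s+c_0)$. We are done unless $k\le(1+\epsilon/8)|J'|/s$. In that case, (4) gives
$$\pi\ge|J'|-(1-\epsilon/4)sk\ge\epsilon|J'|/8.$$
Lemma 5 then gives a free set of size at least $|J'|/(s+c_0)+|J'|/(960D^2s)$, which suffices for large $s$. ∎

If the elements of a $D$-set $W$ lie in distinct blocks, put $C_W=(E_W\cap J)\setminus\bigcup_{x\in W}B(x)$. Since $E_W$ contains these blocks,
$$|C_W|\le r+\sum_{x\in W}d(x)<\sum_{x\in W}(d(x)+1). \tag{5}$$

Let $\mathcal V$ be the family of blocks with $d_v\le c_0/\eta$. For $W$ drawn from these blocks, $|C_W|\le c_1:=D(c_0/\eta+1)$. Fix a constant $t\ge2$ with $c_1(1-\eta^{c_1})^t\le\eta$.

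Given $\mathcal V_0\subseteq\mathcal V$ and $G\subseteq J$, call an element $x$ of a block in $\mathcal V$ *flexible* if there are sets $W_1,\dots,W_t\ni x$, not necessarily distinct, with the following properties.

- Each $W_i$ meets $D$ blocks, and $W_i-x$ lies in blocks of $\mathcal V_0$.
- All intersections $C_{W_i}\cap C_{W_j}$ with $i\ne j$ equal one set $C_x$, and $|C_x\setminus G|\le d(x)$.

The disjoint sets $C_{W_i}\setminus C_x$ are the *petals* of $x$.

**Lemma 8.** *There are $\mathcal V_0$ and $G$ of size $O(1)$ such that, in all but at most $\eta n/c_0$ blocks of $\mathcal V\setminus\mathcal V_0$, at least half of the elements are flexible.*

*Proof.* Put $\beta=\eta/(6c_0)$ and $\xi=\beta^D/(2D)$. By the sunflower lemma [12], there is a constant $t'$ such that any list of $t'$ sets of size at most $c_1$, repetitions allowed, contains $t$ whose pairwise intersections are equal. Choose $t''$ so that a binomial variable with parameters $(t'',\xi)$ is less than $t'$ with probability at most $\beta$. Choose $\theta>0$ with
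$$(t'')^2c_1\theta\le\beta,\qquad D^2(c_1+1)\theta\le\beta^D/2 .$$
If $|\mathcal V|<1/\theta$, take $\mathcal V_0=\mathcal V$ and $G=\emptyset$.

Otherwise, sample $x_1,\dots,x_D$ independently, each as a uniform element of a uniform block in $\mathcal V$. Let $C=C_{\{x_1,\dots,x_D\}}$ if the blocks are distinct, and $C=\emptyset$ otherwise. Define
$$\Theta(x)=\{y:\Pr(y\in C\mid x_1=x)\ge\theta\},\qquad G=\{y:\Pr(y\in\Theta(x_1))\ge\theta^2\}.$$
Then $|\Theta(x)|\le c_1/\theta$, $|G|\le c_1/\theta^3$, and $\Pr(\Theta(x_1)\cap\Theta(x_2)\not\subseteq G)\le c_1\theta$.

Call position $i$ *light* if the blocks are distinct and $|(C\cap\Theta(x_i))\setminus G|\le d(x_i)$. With probability at least $1-\beta^D/2$, the blocks are distinct and the sets $\Theta(x_i)\setminus G$ are disjoint. In that event, (5) forces a light position.

Call $x$ *bad* if $\Pr(\text{position 1 is light}\mid x_1=x)<\xi$. By symmetry, all $D$ samples are bad with probability at most $D\xi+\beta^D/2=\beta^D$. Hence $\Pr(x_1\text{ is bad})\le\beta$.

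Draw $t''$ independent copies of $(x_2,\dots,x_D)$, and let $\mathcal V_0$ be the family of their blocks. Fix an $x$ that is not bad, and complete each copy with $x_1=x$. With probability at least $1-\beta$, position 1 is light in at least $t'$ copies. With probability at least $1-(t'')^2c_1\theta\ge1-\beta$, no element outside $\Theta(x)$ lies in the sets $C$ of two copies. When both events occur, the sunflower lemma applied to the light copies shows that $x$ is flexible.

So, for some choice of the copies, $x_1$ is flexible with probability at least $1-3\beta$. Markov's inequality leaves at most $6\beta|\mathcal V|\le\eta n/c_0$ exceptional blocks. ∎

**Lemma 9.** *There is a constant $b_0$ such that every tame set $J$ with $\sigma>0$ and $b\ge b_0$ contains $D$ disjoint free sets, each of size at least $|J|/s$.*

*Proof.* We need free sets of size $n+m$, where $m=\lceil\sigma/s\rceil$. Note that $n\le\sum_v d_v<b$.

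Take $\mathcal V_0$ and $G$ from Lemma 8. Call a block *good* if it is in $\mathcal V\setminus\mathcal V_0$ and at least half of its elements are flexible. The *candidates* are the flexible elements of good blocks and all elements of the other blocks.

For a candidate $x$ in a good block, let $\Lambda_x=B(x)\cup(C_x\setminus G)$, so that $|\Lambda_x|\le s$. Its *options* are the $t$ sets $E_{W_i}\cap J$. Each option contains $\Lambda_x$, and its other elements lie in $G$, in blocks of $\mathcal V_0$, or in the corresponding petal. For any other candidate, let $\Lambda_x=L_x$ be its only option.

At most $2\eta b/c_0+O(1)$ blocks are not good. For large $b_0$, every transversal $R$ of the blocks that consists of candidates therefore satisfies
$$\sum_{x\in R}|\Lambda_x|\le sn+3\eta b. \tag{6}$$

*Step 1: transversals.* In each block choose $D$ disjoint lists of $\lfloor s/(3D)\rfloor$ candidates, one for each $c\in\{1,\dots,D\}$. Independently for each $c$, build a transversal $R_c$ of its lists in two stages. Both stages use Lemma 4 on sublists of size $a=\lceil s/(4D)\rceil$.

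First choose a random acyclic transversal for $\mathcal V_0$, with $O_x=L_x\setminus B(x)$. Delete the $O(1)$ elements of the chosen sets $O_x$ from the remaining lists. Then choose a random acyclic transversal for the other blocks, with $O_x=\bigcup_iC_{W_i}$ in good blocks and $O_x=L_x\setminus B(x)$ elsewhere. In all cases, $|O_x|\le\epsilon s+O(1)\le a/4$.

With the first stage placed first, $R_c$ is free whichever options are used as its rules. It contains any given element with probability at most $8D/s$.

*Step 2: units.* For the sets $\Lambda_x$ with $x\in R_c$, take all $u$ singleton units in $J$, and a maximal family of $\pi$ disjoint pair units. Each unit meets $J_1$, so $u+\pi\le b$. The private part of $\Lambda_x$ lies in $B(x)\cup J_1$, so its cliques have size at most $s-d(x)$. By (4) and (6),
$$u\ge\sigma-3\eta b,\qquad 2(u+\pi)\ge2\sigma+\sum_v d_v-3\eta b\ge b-3\eta b. \tag{7}$$

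*Step 3: options.* Put each element of $J$ into a set $\Pi$ independently with probability $\eta$. For each $x\in R_c$ in a good block, choose an option whose petal lies in $\Pi$, if there is one. Otherwise choose any option. The expected total size of the petals chosen in the second way is at most $nc_1(1-\eta^{c_1})^t\le\eta b$.

Discard the units of $R_c$ that meet a petal chosen for $R_c$, or that meet some $R_{c'}$ with $c'\ne c$. The expected number discarded is at most $(3\eta+16D/s)b\le4\eta b$. Fix an outcome of all the random choices in which the total over all $c$ is at most $4D\eta b$.

Also discard the $O(1)$ units that meet $G$ or a block of $\mathcal V_0$. Their number is bounded because a unit meeting such a block $B(x)$, with $x\in R_c$, contains one of the $O(1)$ elements of $L_x\setminus B(x)$. The remaining units are units for the chosen options.

*Step 4: enlargement.* We enlarge $R_1,\dots,R_D$ in turn, each time using at most $2m$ new elements. Before treating $R_c$, discard its units that meet previously used new elements. There are at most $2D\lceil b/s\rceil$ of these.

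For large $b_0$ and $s$, at most $5D\eta b$ units of $R_c$ have been discarded altogether. By (7), at least $b/3$ units remain, and at least $\sigma-7D\eta b$ of them are singletons.

If $\sigma\le b/(18D)$, then $b/(9N)\ge\sigma/s$, and Lemma 5 gives a free set of size $n+m$.

Otherwise, at least $(1-\gamma/2)\sigma$ singletons remain. By Lemma 7 they contain a free set of size $m$, which we append to $R_c$.

The discarding ensures that the $D$ resulting sets are disjoint. ∎

#### 3) Proof of (1) for large $s$

Take a maximal family of disjoint cliques of size $s$. Call them *full blocks*, let $n_0$ be their number, and give each of them $d_v=0$.

Suppose first that $n_0<D-1$. Choose $F$ as in (3), containing all the full blocks. Then $J=\mathcal K\setminus F$ is tame. If $\sigma\le0$, Lemma 4 with $O_x=L_x\setminus B(x)$ gives $\alpha\ge n\ge|J|/s$. If $\sigma>0$, then $|J|\le(s+1)b$, so $b\ge b_0$ and Lemma 9 applies. In both cases, $\alpha\ge|J|/s\ge K/s-D+1$.

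Now suppose that $n_0\ge D-1$. Let $F$ be the union of $D-1$ full blocks, and let $T$ contain one element of each. Let $J$ be the complement of all the full blocks. The rules $E_{T+x}$ show that $J$ is tame, and $K=s(n_0+n)+\sigma$. Below, "block" includes the full blocks. There are three cases.

*Case (i): $\sigma\le r$.* For $x$ in a block outside $F$, let $O_x=E_{T+x}\setminus(F\cup B(x))$. This set has at most $r+\epsilon s$ elements. Lemma 4 gives $\alpha\ge n_0+n-D+1$, which implies (1).

*Case (ii): $\sigma>r$ and $b\ge b_0$.* Let $R_1,\dots,R_D\subseteq J$ be the free sets given by Lemma 9. In each full block $v$, choose distinct elements $x_{v,1},\dots,x_{v,D}$. The $D$ sets $R_c^+=R_c\cup\{x_{v,c}:v\text{ full}\}$ are disjoint.

Write $\mathcal I\to_cv$ if some rule for $x_{v,c}$ meets $R_c^+$ only inside the full blocks $\mathcal I+v$. Given distinct full blocks $v_1,\dots,v_D$, let $W=\{x_{v_1,1},\dots,x_{v_D,D}\}$. The set $E_W$ has only $r<D$ elements outside these blocks, so those elements miss some $R_c^+$. This is the hypothesis of Lemma 6(a).

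Take the resulting $c$ and ordering. The elements $x_{v,c}$, omitting the first $D-1$, followed by $R_c$, form a free set. Hence $\alpha\ge n_0-D+1+|J|/s=K/s-D+1$.

*Case (iii): $\sigma>r$ and $b<b_0$.* Here $n\le\sum_vd_v<b_0$. Choose a family $\mathcal B$ of $O(1)$ blocks, at least $D$ in number, that includes:

- the blocks of $F$;
- all blocks of $J$;
- every block that has more than $s/2$ elements in $E_{T+y}$ for some $y\in J_1$.

Choose a uniform representative of each block in $\mathcal B$. For a $D$-subfamily $\mathcal I$ with set of representatives $W$, let $C_{\mathcal I}$ be the part of $E_W$ outside the blocks of $\mathcal I$. Then $|C_{\mathcal I}|\le r+\sum_{v\in\mathcal I}d_v=O(1)$. The probability that some $C_{\mathcal I}$ contains a representative is $O(1/s)$. Fix representatives for which this does not happen.

We have $|J_1|=\sigma+\sum_vd_v>r+\sum_vd_v$. By Lemma 6(b) with $j=D$ and $\rho=r$, some $y\in J_1$ is avoidable. List the representatives in the corresponding order, omit the first $D-1$, and append $y$ with the rule $E_{T+y}$. This is a free set of size $|\mathcal B|-D+2$.

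Its rules cover at most $s/2+O(1)$ elements of each block outside $\mathcal B$. Apply Lemma 4 to lists of $\lceil s/3\rceil$ uncovered elements in those blocks, with $O_x$ as in Case (i), and append the resulting transversal. We obtain $\alpha\ge n_0+n-D+2$. Since $\sigma<b_0\le s$, this implies (1).

The converse in Theorem 1 is proved. ∎

### C. Converse for Coded Side Information

We prove Theorem 4. Here $r=0$. Write $k=k^*$ and $f=s-e$, so that $0<2f<s$ and $K-(D-1)s=ks-f$. Suppose that some query has $H(\mathbf A\mid\mathbf Q=Q)=k+\delta$ with $\delta<\frac12$. Write $h(\cdot)=H(\cdot\mid\mathbf A,\mathbf Q=Q)$, so that $h(X_{\mathcal K})=K-k-\delta$.

By Lemma 2, $\alpha\le k<K/s$. Hence sets $F$ and $T$ as in (3) exist, and $\delta\ge0$ by Section IV-A.

*Step 1: every element of $E_W$ is almost determined by the others.* Fix $W$, with its demand $Z$ and side information $Y$. Before each of the first $k$ steps of the greedy procedure, at least $s-f=e>D$ elements are available. So there is a free set $R$ of size $k$ disjoint from $W$.

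For $x\in W$, the messages outside $R$ are determined by $Z$ and the messages outside $R+x$. Hence
$$K-k-\delta=h(X_{\mathcal K\setminus R})\le h(Z)+K-k-1,$$
that is, $h(Z)\ge1-\delta$. Since $h(Z\mid Y)=0$, we get $h(Y\mid Z)=h(Y)-h(Z)\le\delta$. All coefficients of $Y$ are nonzero, so
$$h(X_z\mid X_{E_W-z})\le\delta\qquad\text{for every }z\in E_W .$$

This has the following consequence.

$(\ast)$ *There is no sequence $z_1,\dots,z_{k+1}$ with sets $E_{W_i}\ni z_i$, each containing no later $z_j$, such that $z_i\in W_i$ for all but at most one $i$.*

Indeed, the chain rule would give $K-k-\delta\le K-(k+1)+\delta$, and so $\delta\ge\frac12$.

*Step 2: private parts are never split.* The greedy procedure stops after exactly $k$ elements $x_1,\dots,x_k$. The sets $E_{T+x_i}\setminus F$ have size $s$ and cover the $ks-f$ elements outside $F$. Let $P_1,\dots,P_k$ be their private parts. At most $f$ elements are covered more than once, so
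$$\sum_i(s-|P_i|)\le2f<s. \tag{8}$$

Every $E_W$ either contains $P_i$ or misses it. Otherwise, take $z\in P_i\cap E_W$ and $z'\in P_i\setminus E_W$. The elements $x_j$ with $j\ne i$, followed by $z$ and $z'$, would contradict $(\ast)$.

By (8), at least $k-2f\ge D-1$ private parts have size $s$. Replace $F$ by the union of $D-1$ of them, and $T$ by a transversal of these. Then (3) still holds, so we may repeat the construction.

Call the $D-1$ parts of the new $F$, together with the new private parts $P_1,\dots,P_k$, the *cells*. No $E_W$ splits a cell. By (8), the cells are nonempty, and any $D+1$ of them contain more than $N$ elements. So if $W$ meets $D$ cells, then $E_W$ contains those cells and misses all the others.

*Step 3: the contradiction.* Choose $p_i\in P_i$, and let $E_i=E_{T+p_i}$. The $k$ sets $E_i\setminus F$ have size $s$ and lie in a set of size less than $ks$. So two of them intersect, say those with $i=1,2$.

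Let $W$ consist of $p_1$, $p_2$ and $D-2$ elements of $T$. Then
$$|E_W\setminus F|=2s>|(E_1\cup E_2)\setminus F|,$$
so there is $y\in E_W\setminus(E_1\cup E_2)$. The sequence $p_1,p_2,y,p_3,\dots,p_k$, with the sets $E_1,E_2,E_W,E_3,\dots,E_k$, contradicts $(\ast)$. ∎

### D. Achievability

The next lemma makes explicit the reduction to codes described in [1].

**Lemma 10.** *Let $\mathcal C\subseteq\mathbb F_q^K$ be a linear code in which every $D$-set lies in the support of a codeword of weight at most $N$. Then there is a JPC-SI protocol with download cost $\dim\mathcal C$. If these codewords have weight exactly $N$, there is also such a JPC-CSI protocol.*

*Proof.* For each $D$-set $W'$, fix such a codeword $c$, and an $M$-set $S'$ disjoint from $W'$ with $\operatorname{supp}c\subseteq W'\cup S'$.

*Step 1.* The user chooses $W'$ uniformly, and then a uniform permutation $\tau$ of $\mathcal K$ with $\tau(W)=W'$ and $\tau(S)=S'$. The user sets $\lambda_i=v_i/c_{\tau(i)}$ for $i\in W$. In the coded setting, the user also sets $\lambda_i=u_i/c_{\tau(i)}$ for $i\in S$. All other $\lambda_i$ are independent, uniform and nonzero. The query is $(\tau,\lambda)$.

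*Step 2.* The server returns $\sum_ig_{\tau(i)}\lambda_iX_i$ for each $g$ in a fixed basis of $\mathcal C$.

*Step 3.* The user forms the combination corresponding to $c$ and subtracts the side information.

Given $W$, the permutation $\tau$ is uniform, because $W'$ and $S$ are uniform. Given $W$ and $\tau$, the vector $\lambda$ is uniform, because the coefficients are uniform. Thus the query is independent of $W$. ∎

*Proof of achievability in Theorem 1.* This is the code underlying PC-IA [2], included for completeness. Let $n=\lceil(K-r)/s\rceil$. Split $\mathcal K$ into $n$ groups of size at most $s$ and one special group of size $r$. Take an $[n+1,n-D+1]$ Reed–Solomon code, which exists since $q>K$, and repeat each symbol across one group.

Every $D+1$ positions form the support of a Reed–Solomon codeword. Given $W$, choose $D$ ordinary groups that, together with the special group, cover $W$. The corresponding codeword has weight at most $N$. The dimension is $k^*$. ∎

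*Proof of Theorem 2.* Let $n=\lceil K/s\rceil$ and $j=\lfloor\log_q(K/N)\rfloor$. Since $r\ge s$, we have $s(D+1)\le N$, and so $(D+1)q^j\le n$. Take a $j\times n$ parity-check matrix in which every vector of $\mathbb F_q^j$ occurs at least $D+1$ times.

For any set of at most $D$ columns, the negative of their sum occurs in a further column. So these positions lie in the support of a codeword of weight at most $D+1$. Repeat each symbol at most $s$ times to obtain length $K$. The resulting code has dimension $n-j$ and satisfies Lemma 10. ∎

*Proof of Theorem 3.* Write $K-r=ns+e$. If $e=0$, the codewords used for Theorem 1 have weight exactly $N$.

If $e>0$, use that construction with $n-1$ groups of size $s$ and one of size $s+e$. Since $De\le s$, the large group contains disjoint subsets $G_0,\dots,G_D$ of size $e$. Let $G_{D+1}$ be the rest of it. Choose distinct $t_0,\dots,t_{D+1}\in\mathbb F_q$. If $b$ is the Reed–Solomon symbol of the large group, write $a+bt_j$ on $G_j$, where $a$ is one new free parameter. The dimension is $n-D+2=k^*$.

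Given $W$, choose the Reed–Solomon codeword as before. If $b=0$, take $a=0$. Otherwise take $a=-bt_j$, for some $j\le D$ with $G_j\cap W=\emptyset$. The support then contains $W$ and has size exactly $N$.

The converse follows from Theorem 1, since a user who knows $X_S$ can run any JPC-CSI protocol. ∎

## V. Examples

**Example 1.** Let $K=7$, $M=1$, $D=2$ and $q=2$. Any two coordinates lie in the support of a weight-3 word of the $[7,4]$ Hamming code. Lemma 10 gives download cost $4$, whereas $k^*=5$.

**Example 2.** Let $K=11$ and $M=D=2$. PC-IA fails for these parameters with coded side information [1, Example 4]. For $q\ge3$, consider the words
$$(a,\ a+b,\ a+2b,\ b_1,b_1,\ b_2,b_2,\ b_3,b_3,\ b_4,b_4),\qquad b+b_1+b_2+b_3+b_4=0 .$$
They form a code of dimension $5=k^*$, in which any two coordinates lie in the support of a word of weight exactly $4$. More generally, for $M=D=2$, $K\ge4^{150}$ and $q>K$, both capacities equal $(\lceil K/2\rceil-1)^{-1}$.

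**Example 3.** Let $M=6$ and $D=2$, and let $K\ge8^{150}$ with $K\equiv3\pmod4$. Then $s=4$ and $e=3$. For $q>K$, the JPC-SI capacity is $4/(K-3)$, while the JPC-CSI capacity is at most $4/(K-1)$.

## References

[1] A. Heidarzadeh and A. Sprintson, "Private computation with individual and joint privacy," *Proc. IEEE ISIT*, 2020; arXiv:2001.04545.

[2] A. Heidarzadeh and A. Sprintson, "Private computation with side information: The single-server case," *Proc. IEEE ISIT*, 2019.

[3] H. Sun and S. A. Jafar, "The capacity of private computation," arXiv:1710.11098.

[4] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112.

[5] A. Heidarzadeh, F. Kazemi, and A. Sprintson, "Capacity of single-server single-message private information retrieval with coded side information," arXiv:1806.00661.

[6] A. Heidarzadeh, N. Esmati, and A. Sprintson, "Single-server private linear transformation: The joint privacy case," arXiv:2106.05220.

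[7] S. Kadhe, A. Heidarzadeh, A. Sprintson, and O. O. Koyluoglu, "On an equivalence between single-server PIR with side information and locally recoverable codes," arXiv:1907.00598.

[8] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] H. Gruber, "Bounding the feedback vertex number of digraphs in terms of vertex degrees," arXiv:1101.1291.

[10] S. Fajtlowicz, "On the size of independent sets in graphs," *Congr. Numer.*, vol. 21, 1978.

[11] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *Proc. ACM STOC*, 2000.

[12] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.

[13] R. Aharoni, E. Berger, and O. Kfir, "Acyclic systems of representatives and acyclic colorings of digraphs," *J. Graph Theory*, vol. 59, 2008.

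[14] I. M. Wanless and D. R. Wood, "A general framework for hypergraph colouring," arXiv:2008.00775.
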